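# Online Source Optimization for Diffusions on Unknown Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose Echo-Elim, a polynomial-time bandit algorithm that learns where to place $m$ sources among $N$ nodes so as to maximize the signal delivered to $Q$ targets, knowing neither the graph nor the diffusion kernel. The process is assumed to be linear, symmetric and nonnegative, and not to create mass. Its output is observed at all nodes in Gaussian noise. For $Q,m\le N/112$, we determine the minimax regret over $T$ rounds in all parameters, up to logarithmic factors and an additive $\tilde O(Q+m)$. For fixed $Q$, $m$ and noise level, large $T$ and $N\ge T^{1/3}$, it is $T^{3/5}$ with one or two sources and $T^{2/3}$ with three or more, up to powers of $\log(NT)$. The lower bounds hold for heat diffusion, even with known edges and weights known within a factor of two. With one source, the rate $T^{3/5}$ persists when an oblivious adversary changes the network in every round. In contrast, an exactly known graph allows regret $\tilde O(\sqrt T)$ for every bounded graph filter, whatever its degree.

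## 1 Introduction

Many tasks on large networks consist in exciting a few nodes so that heat, information or influence reaches a chosen region. When the propagation mechanism is unknown, the placement must be learned online, and trying every node is too slow. Toni and Frossard [1] formulated this task as a multi-armed bandit (MAB) problem. To avoid a cost that grows with the network, they assume that the graph Laplacian $L$ is known and that the process is a low-degree polynomial in $L$. Spectral bandits [2] also need the graph. Methods for unknown networks [3,4] have worst-case regret polynomial in the number of nodes.

We ask how much of this prior knowledge is needed. We study symmetric diffusions whose noisy output is observed on the whole network. Two properties of such processes can replace the graph. The first is *reciprocity*: a source placed on a target reveals how much every node would deliver to that target. The second is *conservation*: many nodes can compete for the best position only if each of them has a small reward. Exciting the targets is therefore cheap exactly when testing the competitors is expensive.

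We turn this observation into an algorithm and a matching lower bound. The table shows the resulting rates for fixed $Q$, $m$ and noise level, large $T$ and $N\ge T^{1/3}$. Here and below, a tilde hides powers of $\log(NT)$.

| Graph | Kernel | Sources | Regret |
|---|---|---|---|
| unknown | unknown diffusion, or known heat kernel | $m\le2$ | $\tilde\Theta(T^{3/5})$ |
| unknown | unknown diffusion, or known heat kernel | $m\ge3$ | $\tilde\Theta(T^{2/3})$ |
| unknown, changed by an oblivious adversary | unknown diffusion, also changing | $m=1$ | $\tilde\Theta(T^{3/5})$ |
| known | any unknown bounded filter | any $m$ | $\tilde O(T^{1/2})$ |

Thus neither the graph nor a kernel model is needed for regret polylogarithmic in the network size. Knowing the graph improves the exponent of $T$.

Sec. 2 formulates the problem. Sec. 3 presents Echo-Elim, and Sec. 4 gives the lower bound. Sec. 5 treats changing networks and Sec. 6 known graphs. Related work and conclusions follow in Secs. 7 and 8. The proofs are in the appendices.

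## 2 Source Optimization on an Unknown Network

### 2.1 Problem Formulation

Let $V$ be a set of $N$ nodes and $M\subseteq V$ a mask of $Q\ge1$ targets, with indicator $f=\mathbf 1_M$. A *diffusion* is a symmetric $N\times N$ matrix $P$ with nonnegative entries and row sums at most one. Examples on any weighted undirected graph are the heat kernel $e^{-\tau L}$, the resolvent $(I+\tau L)^{-1}$, and their mixtures.

As in [1], where $m$ is called $T_0$, the action set is
$$\mathcal A=\{h\in[0,1]^N:\|h\|_0\le m\},\qquad 1\le m\le N.$$
In round $t$ the learner chooses $h_t\in\mathcal A$ and observes
$$y_t=Ph_t+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\sigma^2I)\text{ independent},\quad\sigma>0.$$
This is the full-observability case of [1]. The learner knows only $V,M,m,T$ and $\sigma$.

The mean reward is $\langle f,Ph\rangle=\langle r,h\rangle$, where $r=Pf$. The regret is
$$R_T=T\max_{h\in\mathcal A}\langle r,h\rangle-\mathbb E\sum_{t=1}^T\langle r,h_t\rangle .$$
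Write $x(S)=\sum_{v\in S}x(v)$, $k=\min\{m,Q\}$ and $\ell=\log(3NT)$. Every diffusion satisfies
$$0\le r\le1,\qquad r(V)\le Q.\tag{1}$$
Hence a round costs at most $k$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants.

Neither symmetry nor observation outside the mask can be dropped. Take $m=Q=1$ and no noise. If $P$ is a uniformly random permutation matrix, the only rewarding node is found within $T$ rounds with probability at most $T/N$. If $P$ swaps the target with a random other node and only the target is observed, this probability is at most $T/(N-1)$. In both cases $R_T\ge T/2$ for $T<N/2$.

### 2.2 Graph-Free MAB Framework

The identity $r=\sum_{x\in M}Pe_x$ shows that the responses to the targets add up to the whole reward vector. We call these responses *echoes*.

For intuition, take $m=Q=\sigma=1$, and suppose that $n$ nearly tied nodes must be compared to accuracy $\varepsilon$. Playing each of them costs about $n/\varepsilon$ in total. Playing the target takes $\varepsilon^{-2}$ rounds, and by (1) each round loses only about $1/n$. The smaller cost is at most $\varepsilon^{-3/2}$, and balancing it against $T\varepsilon$ gives $T^{3/5}$.

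A third source creates a new obstacle. Two sources may be well placed on a target and a non-target, while the last is undecided. The two responses then overlap, and isolating the echo requires turning down a valuable source.

To state the exact rate, let $B=\sigma^2Q^2m$ and
$$\begin{aligned}
\Psi_1&=\min\big\{kT,\ B^{1/3}T^{2/3},\ B^{2/5}T^{3/5},\ \sigma\sqrt{QmNT}\big\},\\
\Psi_2&=\min\big\{kT,\ (\sigma^2km^2)^{1/3}T^{2/3},\ \sigma\sqrt{kmNT}\big\}.
\end{aligned}$$
Set $\Psi=\Psi_1$ if $m\le2$, and $\Psi=\Psi_1+\Psi_2$ if $m\ge3$.

## 3 Echo-Elim: Proposed Algorithm

The algorithm keeps a set $A$ of accepted nodes, a disjoint set $U$ of undecided nodes, and an accuracy $\varepsilon$. Put
$$j=m-|A|,\qquad n=|U|,\qquad s=\min\{j,n-j\},\qquad a=\min\{1,Q/n\}.$$
Let $\vartheta$ be the $m$-th largest entry of $r$. The state is *valid* if $r>\vartheta$ on $A$, $r<\vartheta$ outside $A\cup U$, and $|r-\vartheta|\le\varepsilon$ on $U$. In a valid state, $1\le j\le n$, and $\vartheta$ is the $j$-th largest entry of $r$ on $U$. Moreover, $A\cup J^*$ is optimal for some $j$-subset $J^*$ of $U$.

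Each phase has two steps. Playing a set means playing its indicator.

**Step 1: Reward estimation.** Split the mask into $F$ and $E=M\setminus F$, where
$$F=\emptyset\ \text{ if }m\le2,\qquad F=M\cap A\ \text{ if }3\le m\le2Q,\qquad F=M\ \text{ if }m>2Q.$$
Then $|F|\le k$ and $r=P\mathbf 1_E+P\mathbf 1_F$. Empty parts need no rounds. The others are estimated by the following routines, where $C_0$ is a large universal constant.

- *Direct*$(Z)$, for $Z\subseteq M$. Draw $\lceil C_0\ell n(1+\sigma^2|Z|/(s\varepsilon^2))\rceil$ pairs $J,J'$ of independent uniform $j$-subsets of $U$. Play $A\cup J$ and $A\cup J'$, and take the difference of the two values of $y(Z)$. Regress these differences on $\mathbf 1_J-\mathbf 1_{J'}$ by least squares over the zero-sum vectors on $U$.
- *Echo*$(E)$. Divide $E\setminus A$ into as few blocks of size at most $j$ as possible. In one sweep, play $A\cup Z$ and $A$ for each block $Z$, and add up the differences of the responses. If $E$ meets $A$, then $m=2$ and $A\subseteq E$. In that case play $A$ once more and add its response. Average $\lceil C_0\ell\sigma^2Q/(j\varepsilon^2)\rceil$ sweeps.
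- *Isolate*$(F)$. Play $F$ for $\lceil C_0\ell\sigma^2/\varepsilon^2\rceil$ rounds and average the responses.

**Step 2: Node selection.** Let $\hat r$ be the sum of the two estimates, and let $\hat\vartheta$ be its $j$-th largest entry on $U$. Move $v\in U$ to $A$ if $\hat r(v)>\hat\vartheta+\varepsilon/4$. Discard it if $\hat r(v)<\hat\vartheta-\varepsilon/4$. Then halve $\varepsilon$.

> **Algorithm 1: Echo-Elim**
>
> Start with $A=\emptyset$, $U=V$, $\varepsilon=1$ and $\rho_*=(\sqrt\ell\,\Psi+1)/T$.
>
> While $n>j$ and $j\varepsilon>\rho_*$:
> 1. Estimate $P\mathbf 1_E$ by Direct if $nj\varepsilon\le aQ$, and by Echo otherwise.
> 2. Estimate $P\mathbf 1_F$ by Direct if $n\varepsilon\le1$, and by Isolate otherwise.
> 3. Apply Step 2.
>
> Then keep playing $A$ together with any $j$ nodes of $U$. Stop whenever round $T$ is completed.

Call an estimate of $P\mathbf 1_Z$ *accurate* if, after a common additive shift, its error is at most $\varepsilon/16$ at every node of $U$. The analysis rests on two lemmas, proved in Appendix A.

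**Lemma 1.** *In a valid state with $n>j$, each routine is accurate with probability at least $1-(3NT)^{-3}$. Up to universal constants, the regrets of Direct$(Z)$, Echo and Isolate are at most, respectively,*
$$\ell\Big(nj\varepsilon+\frac{\sigma^2|Z|n}{\varepsilon}\Big),\qquad Q+\frac{\ell\sigma^2Q^2(a+\varepsilon)}{j\varepsilon^2},\qquad k+\frac{\ell\sigma^2k}{\varepsilon^2}.$$

**Lemma 2.** *If both estimates are accurate, Step 2 preserves validity.*

**Theorem 1.** *Echo-Elim runs in time polynomial in $N$ and $T$. For every diffusion $P$,*
$$R_T\le C\big(\sqrt\ell\,\Psi+(Q+m)\ell^2\big).$$

## 4 Lower Bound: Optimality of Echo-Elim

We construct heat kernels that differ only in how a class of candidate nodes divides its heat between targets and non-targets. Fix an integer $n$ with
$$16\max\{Q,m\}\le n\le N/7.\tag{2}$$
Take disjoint classes $V_1,V_2,V_3$ of size $2n$, with union $W$, and a hub $H$ disjoint from $W$. All other nodes are isolated. We use sets $X\subseteq M$ and $Y\subseteq V\setminus M$, both of size $q$, in two ways.

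- *Family I.* Here $q=Q$, $H=\emptyset$, $X=M$, and $X\cup Y\subseteq V_2$.
- *Family II*, for $m\ge3$. Here $q=\min\{\lfloor m/3\rfloor,Q\}$, $H=X\cup Y$, and $M\setminus X\subseteq V_2$.

Put $q'=|M\cap V_2|$ and $\lambda=\log(2n/\max\{q',1\})$. The reference graph gives every pair of the following types the indicated weight. Overlapping weights add.

| $V_1$–$V_2$ | $V_2$–$V_3$ | within $V_1$ | within $V_2$ | $H$–$W$ | within $X\cup Y$ |
|---|---|---|---|---|---|
| $8/(2n)$ | $3/(2n)$ | $1/(2n)$ | $\lambda/(2n)$ | $1/(6n)$ | $7/q$ |

Let $L_0$ be its Laplacian, $P_0=e^{-L_0}$, $r_0=P_0f$ and $\omega=|H|/(6n)\le1$. Every zero-sum vector on $V_1$ is an eigenvector of $L_0$ with eigenvalue $\mu=9+\omega$. The vector $u=(\mathbf 1_X-\mathbf 1_Y)/q$ is an eigenvector with eigenvalue $\nu=25+\lambda$ in Family I, and $\nu=15$ in Family II.

Arrange $V_1$ in pairs $(v_i,v_i')$, $i\le n$, and let $z_i=e_{v_i}-e_{v_i'}$. For $\xi\in\{0,1\}^n$ and $\varepsilon>0$, define
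$$z=\sum_i\xi_iz_i,\qquad P_\xi=P_0+\varepsilon(zu^\top+uz^\top).$$
Since $\langle u,f\rangle=1$ and $\langle z,f\rangle=0$, the reward vector is $r_0+\varepsilon z$.

The next lemmas are proved in Appendix B. The first shows that these matrices are heat kernels, and the second that exciting $u$ is costly.

**Lemma 3.** *There is a universal $c_0>0$ with the following property. If $\varepsilon\le c_0q/(\nu n)$, then $P_\xi=e^{-L_\xi}$ for a graph Laplacian $L_\xi$. This graph has the same edges as the reference graph, and each weight is between $1/2$ and $3/2$ times its reference value.*

Let $j=m-|H|\ge m/3$. In Family I, set $D(h)=h(X\cup Y)$ and $\gamma=Q/(2000n)$. In Family II, set $D(h)=2q-h(H)$ and $\gamma=1/10$.

**Lemma 4.** *The vector $r_0$ equals a constant $\alpha$ on $V_1$, and every $h\in\mathcal A$ satisfies*
$$\langle r_0,h\rangle\le r_0(H)+j\alpha-\gamma D(h),\qquad \langle u,h\rangle^2\le kD(h)/q^2.$$

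**Lemma 5.** *Let*
$$\varepsilon=\min\Big\{\frac{c_0q}{\nu n},\ \frac\sigma8\sqrt{\frac{qn}{mT}},\ \Big(\frac{\gamma\sigma^2q^2}{2kmT}\Big)^{1/3}\Big\}.$$
*Then every learner has regret at least $\varepsilon mT/24$ on some $P_\xi$.*

Optimizing $n$ gives the lower bound.

**Theorem 2.** *Let $Q,m\le N/112$, $T\ge1$ and $\sigma>0$. For every learner, there is a weighted undirected graph on $V$ whose heat kernel $P=e^{-L}$ gives $R_T\ge c\Psi$. This holds even if the learner is told the kernel, the edges, and every weight within a factor of two.*

For $\sigma\ge1$, the additive term of Theorem 1 can be absorbed. Indeed, every entry defining $\Psi_1$ is then at least $\min\{kT,Q\}$, and every entry defining $\Psi_2$ is at least $\min\{kT,m\}$. Since $R_T\le kT$ always holds, the minimax regret for $\sigma\ge1$ and $Q,m\le N/112$ lies between $c\Psi$ and $C\ell^2\Psi$.

## 5 Echo-Exp: Time-Varying Networks

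Let $m=1$, and let round $t$ use its own diffusion $P_t$. The sequence is arbitrary but fixed in advance. Regret is measured against the best fixed node, with rewards $r_t=P_tf$.

Echo-Exp uses exponential weights. It collects echoes at a rate inversely proportional to the largest estimated cumulative reward seen so far. Set
$$\bar\sigma=C_0(1+\sigma)\sqrt\ell,\qquad\beta=\bar\sigma^2Q^2\ell,\qquad\Gamma=\beta^{2/5}T^{3/5},\qquad\eta=\ell/(2\Gamma).$$
If $\Gamma>T$, play arbitrarily. Otherwise proceed as follows.

> **Algorithm 2: Echo-Exp**
>
> Let $\hat S_t=\sum_{\tau\le t}\hat r_\tau$ and $G_t=\max\{2\Gamma,\max_{\tau\le t,\,v}\hat S_\tau(v)\}$. In round $t$:
> 1. Set $p_t\propto\exp(\eta\hat S_{t-1})$, $\gamma_t=\Gamma/\min\{G_{t-1},2T\}$ and $o_t(v)=(1-\gamma_t)p_t(v)+\gamma_t/Q$.
> 2. With probability $\gamma_t$, play a uniformly random target and set $\hat r_t(v)=y_t(v)/o_t(v)$ for all $v$.
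> 3. Otherwise play $v_t\sim p_t$ and set $\hat r_t(v)=\mathbf 1\{v=v_t\}\,y_t(M)/o_t(v)$.

**Theorem 3.** *For $m=1$ and every sequence of diffusions fixed in advance, Echo-Exp satisfies*
$$R_T\le C\ell^2\big((1+\sigma)Q\big)^{4/5}T^{3/5}.$$

The proof is in Appendix C. By Theorem 2, this is optimal up to logarithms when $\sigma\ge1$, $Q\le N/112$ and $B\le T\le B(N/Q)^5$.

## 6 Comparison with a Known Graph

Theorem 2 concerns a known kernel on an unknown graph. The reverse situation is easier, even without the degree restriction of [1].

**Theorem 4.** *Suppose that $L$ is known and that $P=g(L)$, for an unknown real function with $|g|\le1$ on the spectrum of $L$. Under the observation model of Sec. 2.1, some learner achieves*
$$R_T\le C(1+\sigma)\,\ell\sqrt{QmT}.$$

Here $P$ need not be a diffusion. In the graph Fourier basis, an action measures all frequencies separately, while the mask has only total energy $Q$ to distribute among them. Appendix D turns this into a proof. Its learner enumerates source sets, so it runs in polynomial time only for fixed $m$.

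## 7 Related Work

The action set and masked reward come from Toni and Frossard [1], whose bound needs the graph and grows with the kernel degree. Spectral bandits [2] also use a known graph, together with smoothness of the reward.

The closest idea is due to Carpentier and Valko [3]. They consider one source, Bernoulli influences and the mask $M=V$ on an unknown graph. They use mutual influence to shortlist nodes, and then run a bandit algorithm on the shortlist. Their bound depends on a detectable dimension that can be of order $N$. Our use of reciprocity follows theirs, and is also related to reverse sampling in offline influence maximization [5]. The new elements are the use of conservation to bound the cost of echoes, the obstacle at three sources, and the resulting minimax rates.

Wang, Bastani, Bastani and Ren [4] study the same linear observation model with dense actions, a reward on all nodes, and $d$-sparse rows. For unknown support they obtain regret $\tilde O(N(dT)^{2/3})$ and a lower bound $\Omega(N\sqrt{dT})$. Other models of unknown interference or influence appear in [6,7,8].

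Costly informative actions are known to produce $T^{2/3}$ regret in feedback graphs [9] and sparse linear bandits [10]. Lemma 5 uses a change of measure of that kind. Our algorithms also build on successive accepts and rejects [11,12], Exp3 [13], phased elimination [14], and greedy batch designs [15].

## 8 Conclusions

For fully observed symmetric diffusions with $Q,m\le N/112$, we determined the minimax regret of source placement on an unknown network, up to logarithms and an additive $\tilde O(Q+m)$. The regret admits a bound polylogarithmic in $N$. On large networks its exponent in $T$ is $3/5$ for at most two sources and $2/3$ otherwise, whereas an exactly known graph allows $1/2$. The sharp logarithmic factors, and time-varying networks with several sources, remain open.

## Appendix A: Regret Bound for Echo-Elim

### A.1 Proof of Lemma 1

*Direct.* We use the matrix Chernoff bound [16]. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\theta=\lambda_{\min}(\mathbb ES)$. Then $\Pr\{\lambda_{\min}(S)\le\theta/2\}\le d\,e^{-\theta/(8b)}$.

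Let $p$ be the number of pairs and $x=\mathbf 1_J-\mathbf 1_{J'}$. Then $\|x\|^2\le2s$. On the zero-sum vectors on $U$,
$$\mathbb E\,xx^\top=\frac{2j(n-j)}{n(n-1)}I\succeq\frac snI.$$
So the design matrix is at least $\frac{ps}{2n}I$ on this space, except with probability $ne^{-p/(16n)}$.

Each observed difference is $\langle P\mathbf 1_Z,x\rangle$ plus Gaussian noise of variance $2\sigma^2|Z|$. Given such a design, least squares estimates $P\mathbf 1_Z$ minus its average on $U$. Each coordinate error is centered Gaussian, with variance at most
$$4\sigma^2|Z|n/(ps)\le4\varepsilon^2/(C_0\ell).$$
A union bound gives accuracy. Any $j$-subset of $U$ differs from $J^*$ by at most $s$ exchanges, so each of the $2p$ rounds costs at most $2s\varepsilon$.

*Echo.* This routine is used only if $m\le2Q$, so $j\le2Q$. There are at most $2Q/j$ blocks, and at most $6Q/j$ rounds per sweep. A sweep returns $P\mathbf 1_E$ plus Gaussian noise of coordinate variance at most $6\sigma^2Q/j$. Averaging and a union bound give accuracy.

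Every action contains $A$ and $r\ge0$, so a round costs at most $r(J^*)$. By (1), some node of $U$ has reward at most $a$. By validity, all nodes of $U$ have reward at most $a+2\varepsilon$. Thus $r(J^*)\le j\min\{1,a+2\varepsilon\}$. Multiplying by the number of rounds gives the claim.

*Isolate.* The action is feasible because $|F|\le m$. The average is unbiased and Gaussian, with coordinate variance at most $\varepsilon^2/(C_0\ell)$. Each round costs at most $k$. ∎

### A.2 Proof of Lemma 2

After a common shift, $\hat r$ is within $\varepsilon/8$ of $r$ on $U$. The same then holds for their $j$-th largest entries. Hence $\hat r(v)-\hat\vartheta$ is within $\varepsilon/4$ of $r(v)-\vartheta$. Accepted nodes therefore have $r>\vartheta$, discarded nodes have $r<\vartheta$, and the others have $|r-\vartheta|\le\varepsilon/2$. ∎

### A.3 Proof of Theorem 1

The initial state is valid. The quantity $\rho=j\varepsilon$ starts at $m$, at least halves in every phase, and exceeds $1/T$ while the loop runs. So there are $O(\ell)$ phases. They involve only sampling, sorting and least squares, which gives the running time. By Lemmas 1 and 2, all states are valid outside an event that contributes $O(1)$ to the regret.

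We may assume $\Psi<kT$, since otherwise the bound is trivial. Define
$$\phi_1(\rho)=\min\Big\{\frac B{\rho^2},\frac B{\rho^{3/2}},\frac{\sigma^2QmN}\rho\Big\},\qquad
\phi_2(\rho)=\sigma^2k\min\Big\{\frac{m^2}{\rho^2},\frac{mN}\rho\Big\}.$$
By Lemma 1 and the selection rule, estimating $P\mathbf 1_E$ costs at most
$$C\ell\Big(Q+\sigma^2j\min\Big\{\frac{Qn}\rho,\frac{Q^2a}{\rho^2}\Big\}+\frac{\sigma^2Q^2}\rho\Big).$$
The inner minimum is at most $QN/\rho$ and at most $Q^2/\rho^2$. It is also at most the geometric mean of its entries, which is at most $Q^2/\rho^{3/2}$ because $na\le Q$. The last term is at most $\phi_1(\rho)$ because $\rho\le m$. So this cost is at most $C\ell(Q+\phi_1(\rho))$.

Estimating $P\mathbf 1_F$ costs nothing if $m\le2$. Otherwise, using $1/\varepsilon\le m/\rho$, it costs at most
$$C\ell\big(m+\sigma^2k\min\{n/\varepsilon,\varepsilon^{-2}\}\big)\le C\ell\big(m+\phi_2(\rho)\big).$$

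Each $\Psi_i$ occurring in $\Psi$ is less than $kT$. Substituting the entry that attains it gives $\phi_i(\Psi_i/T)\le\Psi_i$. Since $\rho\phi_i(\rho)$ is nonincreasing, $\phi_i(\rho)\le\Psi^2/(T\rho)$ for $\rho\ge\rho_*$. Summing a geometric series, the phases cost at most
$$C(Q+m)\ell^2+\frac{C\ell\Psi^2}{T\rho_*}\le C\big((Q+m)\ell^2+\sqrt\ell\,\Psi\big).$$
After the loop, a round costs nothing if $n=j$, and at most $2j\varepsilon\le2\rho_*$ otherwise. These rounds add at most $2\sqrt\ell\,\Psi+2$. ∎

## Appendix B: Lower Bound Derivation

### B.1 Proof of Lemma 3

Assume $z\ne0$, and put $\hat z=z/\|z\|$ and $\hat u=u/\|u\|$. The matrices $P_\xi$ and $P_0$ agree on the orthogonal complement of these two vectors. On their span they are
$$G=\begin{pmatrix}e^{-\mu}&\theta\\\theta&e^{-\nu}\end{pmatrix},\qquad G_0=\begin{pmatrix}e^{-\mu}&0\\0&e^{-\nu}\end{pmatrix},\qquad\theta=\varepsilon\|z\|\|u\|.$$
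We have $\theta^2\le4\varepsilon^2n/q$ and $e^\nu\le2e^{25}n/q$. For small $c_0$ it follows that $\theta^2\le e^{-\mu-\nu}/2$, so $G$ is positive definite.

Set $L_\xi=-\log P_\xi$ and
$$\Delta=\log G-\log G_0=\int_0^\infty\big[(G_0+xI)^{-1}-(G+xI)^{-1}\big]\,dx.$$
With $b_1=e^{-\mu}+x$ and $b_2=e^{-\nu}+x$, the integrand equals
$$\frac1{b_1b_2-\theta^2}\begin{pmatrix}-\theta^2/b_1&\theta\\\theta&-\theta^2/b_2\end{pmatrix},$$
and the denominator is at least $b_1b_2/2$. Since $\mu\le10$ and $\nu\ge15$,
$$\int_0^\infty\frac{dx}{b_1b_2}=\frac{\nu-\mu}{e^{-\mu}-e^{-\nu}}\le C\nu.$$
Therefore
$$|\Delta_{11}|\le C\nu\theta^2,\qquad|\Delta_{12}|\le C\nu\theta,\qquad|\Delta_{22}|\le2\theta^2e^{\mu+\nu}\le1.$$
Now $L_0-L_\xi=\Delta_{11}\hat z\hat z^\top+\Delta_{12}(\hat z\hat u^\top+\hat u\hat z^\top)+\Delta_{22}\hat u\hat u^\top$. The absolute values of its entries are at most:

- $C\nu\varepsilon^2/q\le Cc_0/n$ within $V_1$;
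- $C\nu\varepsilon/q\le Cc_0/n$ between $V_1$ and $X\cup Y$;
- $1/(2q)$ within $X\cup Y$.

All other entries vanish. The corresponding reference weights are at least $1/(2n)$, $1/(6n)$ and $7/q$. For small $c_0$, every weight therefore changes by at most half. Finally, $L_\xi\mathbf 1=0$ because $z$ and $u$ have zero sum. So $L_\xi$ is a Laplacian of the required kind. ∎

### B.2 Proof of Lemma 4

Let $\varphi$ and $\psi$ take the values $(2,1,-3)$ and $(4,-5,1)$ on $(V_1,V_2,V_3)$, and vanish elsewhere. They are eigenvectors of $L_0$ with eigenvalues $4+\omega$ and $18+\omega$, and
$$\mathbf 1_{V_2}=\tfrac13\mathbf 1_W+\tfrac1{14}\varphi-\tfrac5{42}\psi.$$
Write $f=\mathbf 1_{M\cap H}+\frac{q'}{2n}\mathbf 1_{V_2}+f^\perp$. The vector $f^\perp$ is supported on $V_2$, has zero sum and satisfies $\|f^\perp\|_\infty\le1$. It vanishes if $q'=0$.

The zero-sum vectors on $V_2$ form an invariant space of $L_0$. There $L_0$ acts as $(11+\lambda+\omega)I$ plus the Laplacian of the extra clique on $X\cup Y$. Heat kernels contract the maximum norm, so
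$$\|P_0f^\perp\|_\infty\le e^{-11-\omega}q'/(2n).$$

The span of $\mathbf 1_W$ and $\mathbf 1_H$ is also invariant, and in Family II we have $\mathbf 1_{M\cap H}=\frac12\mathbf 1_H+\frac q2u$. Thus, on $W$,
$$r_0=\text{constant}+e^{-\omega}\frac{q'}{2n}\Big(\frac{e^{-4}}{14}\varphi-\frac{5e^{-18}}{42}\psi\Big)+P_0f^\perp.$$
So $r_0$ equals a constant $\alpha\ge0$ on $V_1$, and is at most $\alpha$ on $V_3$. Since $e^{-4}/14-45e^{-18}/42-e^{-11}>10^{-3}$, it is at most $\alpha-e^{-\omega}q'/(2000n)$ on $V_2$. Isolated nodes have reward zero. Together with $h(V)\le m$, this proves the first inequality for Family I.

In Family II, a random walk leaves $H$ at rate one, so $P_0\mathbf 1_H\ge e^{-1}$ on $H$. Hence, on $H$,
$$r_0\ge P_0\mathbf 1_X\ge(e^{-1}-e^{-15})/2>0.18.$$
By (1), $\alpha\le Q/(2n)\le1/32$. The first inequality now follows from
$$\langle r_0,h\rangle\le r_0(H)+j\alpha-\sum_{v\in H}\big(r_0(v)-\alpha\big)\big(1-h(v)\big).$$

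In both families, $|h(X)-h(Y)|$ is at most $D(h)$ and at most $k$. This proves the second inequality. ∎

### B.3 Proof of Lemma 5

Draw the $\xi_i$ independently, with $\Pr\{\xi_i=1\}=j/n\le1/2$. Expectations below include this draw. Put
$$N_i=\sum_th_t(v_i)\in[0,T],\qquad\bar D=\mathbb E\sum_tD(h_t).$$
Playing $H$ and $j$ suitable nodes $v_i$ earns $r_0(H)+j\alpha+\varepsilon\min\{j,|\xi|\}$, where $|\xi|=\sum_i\xi_i$. Since $|\xi|$ has mean $j$ and variance at most $j$,
$$\mathbb E\min\{j,|\xi|\}\ge j-\sqrt j/2\ge j/2.$$
By Lemma 4, the average regret $\bar R$ satisfies
$$\bar R\ge\gamma\bar D+\frac{\varepsilon jT}2-\frac{\varepsilon j}n\sum_i\mathbb E[N_i\mid\xi_i=1].\tag{3}$$

Let $K_i$ be the Kullback–Leibler divergence between the joint laws of the history and the other bits, given $\xi_i=0$ and given $\xi_i=1$. Flipping $\xi_i$ changes the mean observation by $\varepsilon(\langle u,h\rangle z_i+\langle z_i,h\rangle u)$. The chain rule gives
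$$K_i=\frac{\varepsilon^2}{\sigma^2}\,\mathbb E\Big[\sum_t\Big(\langle u,h_t\rangle^2+\frac{\langle z_i,h_t\rangle^2}q\Big)\,\Big|\,\xi_i=0\Big].$$
Conditioning on $\xi_i=0$ at most doubles the expectation of a nonnegative variable. Also $\sum_i\langle z_i,h\rangle^2\le\|h\|^2\le m$, because $h\ge0$. With Lemma 4,
$$\frac1n\sum_iK_i\le\frac{2\varepsilon^2}{\sigma^2}\Big(\frac{k\bar D}{q^2}+\frac{mT}{qn}\Big).$$

Pinsker's inequality gives $\mathbb E[N_i\mid\xi_i=1]\le2\mathbb EN_i+T\sqrt{K_i/2}$. Averaging over $i$ and using Jensen's inequality,
$$\frac1n\sum_i\mathbb E[N_i\mid\xi_i=1]\le T\Big(\frac{2m}n+\frac\varepsilon\sigma\sqrt{\frac{mT}{qn}}+\frac{\varepsilon\sqrt{k\bar D}}{\sigma q}\Big).$$
The first two terms in the bracket are each at most $1/8$. Substituting in (3) and minimizing over $\bar D\ge0$ gives
$$\bar R\ge\frac{\varepsilon jT}4-\frac{\varepsilon^4j^2T^2k}{4\gamma\sigma^2q^2}\ge\frac{\varepsilon jT}8\ge\frac{\varepsilon mT}{24}.\qquad∎$$

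### B.4 Proof of Theorem 2

Every number between $\max\{Q,m\}$ and $N$ is within a universal factor of an integer satisfying (2). By Lemma 3, the instances of Lemma 5 are heat kernels. Telling the learner the reference graph reveals nothing about $\xi$.

*Family I, for $m\le2Q$.* Take $n\asymp xQ$ with $1\le x\le N/Q$. Then $k\asymp m$, $\gamma\asymp1/x$ and $\nu\lesssim x$. Lemma 5 gives
$$R_T\gtrsim\min\big\{mT/x^2,\ \sqrt{BTx},\ (B/x)^{1/3}T^{2/3}\big\}.$$
If $T\le B$, choose $x=1$. The minimum is then $\min\{mT,B^{1/3}T^{2/3}\}$.

If $T>B$, choose $x=\min\{(T/B)^{1/5},N/Q\}$. Since $x^5\le T/B$, the middle entry is the smallest. It equals $\min\{B^{2/5}T^{3/5},\sigma\sqrt{QmNT}\}$. In both cases $R_T\gtrsim\Psi_1$.

*Family II, for $m\ge3$.* Here $q\asymp k$, and Lemma 5 gives
$$R_T\gtrsim\min\big\{kmT/n,\ \sigma\sqrt{kmnT},\ (\sigma^2km^2)^{1/3}T^{2/3}\big\}.$$
At $n_*=(mT/(k\sigma^2))^{1/3}$, the last two entries are equal and the first is $k$ times as large. There are three cases.

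- If $n_*\ge\max\{Q,m\}$, choosing $n\asymp\min\{n_*,N\}$ gives $R_T\gtrsim\Psi_2$.
- If $n_*<m$ and $m\ge Q$, choose $n\asymp m$. The first entry is of order $kT$ and the second dominates the third, so again $R_T\gtrsim\Psi_2$.
- If $n_*<Q$ and $m<Q$, then $k=m$ and $T<\sigma^2Q^3$. Hence
$$\frac{B^{2/5}T^{3/5}}{m\sigma^{2/3}T^{2/3}}=\Big(\frac{\sigma^2Q^{12}}{m^9T}\Big)^{1/15}\ge1.$$
The other entries of $\Psi_1$ dominate their counterparts in $\Psi_2$. So $\Psi_2\le\Psi_1$, and Family I suffices.

Finally, if $m>2Q$, then $k=Q$ and entrywise comparison gives $\Psi_1\le\Psi_2$. So Family II suffices. In every case, one family gives $R_T\gtrsim\Psi$. ∎

## Appendix C: Regret Bound for Echo-Exp

We show $R_T\le C\Gamma\ell$, which implies Theorem 3. We may assume $\Gamma\le cT$ for a small universal $c$. Then $\ell\le\beta\le\Gamma$ and $\beta T\le\Gamma^2$.

*Bounded estimates.* Condition on $\|\zeta_t\|_\infty\le\bar\sigma/2$ and $|\zeta_t(M)|\le\bar\sigma\sqrt Q/2$ for all $t$. This event has probability at least $1-1/T$, so conditioning changes the regret by $O(1)$. The noise vectors remain independent and symmetric. Now $|y_t(v)|\le\bar\sigma$ and $|y_t(M)|\le\bar\sigma\sqrt Q$.

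A uniformly random target has mean response $r_t/Q$. Also $\Gamma/(2T)\le\gamma_t\le1/2$. Thus, given the past,
$$\mathbb E\hat r_t(v)=r_t(v),\qquad\mathbb E\hat r_t(v)^2\le\frac{\bar\sigma^2Q}{o_t(v)},\qquad|\hat r_t(v)|\le\frac{2\bar\sigma Q^{3/2}T}\Gamma\le\frac1\eta.$$
Telescoping $\log\sum_ve^{\eta\hat S_t(v)}$ and using $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\max_v\hat S_T(v)-\sum_t\langle p_t,\hat r_t\rangle\le\frac{\log N}\eta+\eta\sum_{t,v}p_t(v)\hat r_t(v)^2.$$
Given the past, the learner earns at least $(1-\gamma_t)\langle p_t,r_t\rangle$ in expectation. Therefore
$$R_T\le2\Gamma+\eta\bar\sigma^2Q\,\mathbb E\sum_{t,v}\frac{p_t(v)}{o_t(v)}+\mathbb E\sum_t\gamma_t\langle p_t,\hat r_t\rangle.\tag{4}$$

*Concentration.* Freedman's inequality [17] applies to a martingale that starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $w$. Its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2w+2bx))$.

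Let $S_t=\sum_{\tau\le t}r_\tau$. For $G=2^i\Gamma$ with $i\ge1$, apply the inequality to the increments
$$\big(\hat r_t(v)-r_t(v)\big)\mathbf 1\{G_{t-1}\le G\}.$$
We may take $b=3\Gamma/\ell$ and $w=T\bar\sigma^2Q^2G/\Gamma\le\Gamma G/\ell$. Since $G_T\le2\Gamma T$, only $O(\ell)$ values of $G$ are needed. With probability at least $1-(NT)^{-2}$, we obtain
$$|\hat S_t(v)-S_t(v)|\le C_1\sqrt{\Gamma G_t}\qquad\text{for all }t,v.\tag{5}$$
The two sums in (4) are always at most $2NT$ and $\Gamma T$, so the failure of (5) contributes $O(\Gamma)$. Assume (5) from now on. Since $S_t\le T$ and $\Gamma\le cT$, it implies $G_T\le2T$.

*Variance term.* Fix $t$, write $G=G_{t-1}$, and let $C_2$ be a large constant. If $G\le C_2\sqrt{\Gamma T}$, then
$$\sum_vp_t(v)/o_t(v)\le Q/\gamma_t\le C_2Q\sqrt{T/\Gamma}.$$

Otherwise $G>C_2\Gamma$, and all errors in (5) up to time $t-1$ are at most $G/10$. Some node has reached the estimated total $G$. True totals are nondecreasing, so that node has $\hat S_{t-1}\ge0.8G$.

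Every node with $S_{t-1}(v)\le G/2$ therefore has $p_t(v)\le e^{-\eta G/5}\le e^{-C_2\ell/10}$. Together these nodes contribute at most $Q$ to the sum. By (1), there are at most $2QT/G$ other nodes, and each contributes at most $2$. So the sum is again $O(Q\sqrt{T/\Gamma})$.

The second term of (4) is thus $O(\beta(T/\Gamma)^{3/2})=O(\Gamma)$.

*Echo term.* By Jensen's inequality,
$$Z_t:=\sum_{\tau\le t}\langle p_\tau,\hat r_\tau\rangle\le\frac1\eta\log\Big(\frac1N\sum_ve^{\eta\hat S_t(v)}\Big)\le G_t.$$
The sequence $\gamma_t=\Gamma/G_{t-1}$ is nonincreasing, and $G_t\le G_{t-1}+1/\eta\le2G_{t-1}$. Summation by parts gives
$$\sum_t\gamma_t(Z_t-Z_{t-1})\le\Gamma+\Gamma\sum_t\Big(\frac{G_t}{G_{t-1}}-1\Big)\le\Gamma+2\Gamma\log\frac{G_T}{G_0}\le3\Gamma\ell.$$
Substituting in (4) completes the proof. ∎

## Appendix D: Regret Bound for a Known Graph

Use subscripts $i$ for coordinates in an orthonormal eigenbasis of $L$. The mean reward is $\sum_ig_if_ih_i$, where $|g_i|\le1$, $\sum_if_i^2=Q$ and $\sum_ih_i^2\le m$. The observation $y_i$ is $g_ih_i$ plus Gaussian noise, independently across $i$. Some indicator vector is optimal, and there are at most $(N+1)^m$ feasible ones. Initially all of them are active.

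Run phases of lengths $n=1,2,4,\dots$. Within a phase, define
$$\Lambda_i(t)=\frac1N+\sum_{\tau\le t}h_{\tau,i}^2,\qquad w_t(h)=\sum_if_i^2\min\Big\{1,\frac{h_i^2}{\Lambda_i(t)}\Big\},$$
and let $h_t$ maximize $w_{t-1}$ over the active actions. These choices do not depend on the observations of the phase.

The function $w_t(h)$ is nonincreasing in $t$, and $\min\{1,x\}\le2\log(1+x)$. So every active $h$ satisfies
$$w_n(h)\le\frac1n\sum_{t\le n}w_{t-1}(h_t)\le\frac2n\sum_if_i^2\log\big(N\Lambda_i(n)\big)\le\frac{4Q\ell}n.$$

At the end of the phase, put $\Lambda_i=\Lambda_i(n)$ and $\hat g_i=\sum_th_{t,i}y_{t,i}/\Lambda_i$. Estimate the reward of $h$ by
$$\sum_{i:\,h_i^2\le\Lambda_i}\hat g_if_ih_i.$$
The error has three parts.

- The omitted frequencies contribute at most $\sqrt{m\,w_n(h)}$, by Cauchy–Schwarz.
- The bias of $\hat g_i$ is at most $1/(N\Lambda_i)$. It contributes at most $\sqrt{w_n(h)}\,\big(\sum_iN^{-2}\Lambda_i^{-1}\big)^{1/2}\le\sqrt{w_n(h)}$.
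- The noise is centered Gaussian, with variance at most $\sigma^2w_n(h)$.

By a union bound, with probability at least $1-(NT)^{-2}$, the errors of all active actions in every completed phase are at most
$$\Delta_n=C(1+\sigma)\ell\sqrt{Qm/n}.$$
Discard the actions whose estimate is more than $2\Delta_n$ below the largest. On this event an optimal action survives, and every survivor has gap at most $4\Delta_n$. The next phase then costs at most $8n\Delta_n$.

A single round costs at most $2\sqrt{Qm}$, which covers the first phase and the failure event. Summing over dyadic $n\le T$ proves Theorem 4. ∎
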